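# Global Optimization under Non-Convex Spectral Mask Constraints, with Applications to Linear-Phase FIR Filter Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mask on the magnitude response of a finite impulse response (FIR) filter becomes convex when it is written in terms of the autocorrelation, but this device is lost once the phase is also constrained. We show that approximate global optimization does not need convexity. At each frequency we allow an arbitrary closed subset of the unit ball, given by a distance oracle, for the response and a fixed number of its normalized derivatives. If a filter of order $n$ meets such a mask, our algorithm finds, with high probability, a filter of the same order that meets it to an absolute tolerance $\epsilon$ at every frequency. It also minimizes a given Lipschitz cost to within $\epsilon$. The expected number of operations is $n^{1+o(1)}$ for each fixed $\epsilon$, and is always $n^{O(\Lambda^2)}$, where $\Lambda=\log(\epsilon^{-1}\log n)$. A deterministic version also attains the second bound, and under the Exponential Time Hypothesis no deterministic algorithm lowers the power of $\Lambda$. This holds already for odd-length symmetric filters under piecewise constant magnitude masks with many pass-bands, a problem that we also prove to be NP-hard. If the non-zero lower bounds of such a mask stay away from zero, any fixed percentage of additional taps permits design to tolerance $\epsilon$ in time polynomial in the order, the size of the mask and $1/\epsilon$.

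**Keywords:** FIR digital filter design; spectral masks; linear phase; global optimization; computational complexity

## I. Introduction

A spectral mask for a real FIR filter with frequency response $G$ usually takes the form

$$L(\theta)\le |G(\theta)|\le U(\theta)\qquad\text{for all }\theta\in[0,\pi].\tag{1}$$

The lower bound makes (1) non-convex in the filter coefficients. However, (1) is linear in the autocorrelation, from which a filter is recovered by spectral factorization [2, 3]. Davidson, Luo and Sturm [1] showed that piecewise trigonometric polynomial masks can then be imposed exactly by linear matrix inequalities (LMIs). Later work has extended such representations to state-space systems [4] and has developed other certificates for convex masks [5].

The autocorrelation carries no phase information. It therefore cannot express linear phase, a phase tolerance, or a bound on the group delay. Linear phase is commonly treated as a second route to convexity [1, 6], since the response is then a delay times a real amplitude. That route requires the sign of the amplitude to be fixed in every pass-band. For a low-pass filter this costs nothing, but $K$ pass-bands leave $2^{K-1}$ essentially different choices. For joint magnitude and phase specifications there are iterative methods [7], and there is a qualitative theory of the related problem for bounded analytic functions [8]. We are not aware of an algorithm for general non-convex masks that has a global guarantee and is subexponential in the order.

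This paper provides such an algorithm, together with a nearly matching lower bound. We treat $q$ real filters at once, and write

$$G(\theta)=\sum_{k=0}^n \boldsymbol g_k e^{\mathrm jk\theta},\quad \boldsymbol g_k\in\mathbb R^q,\qquad \mathsf DG=\big(G,\;G'/n,\;\dots,\;G^{(s)}/n^s\big).$$

(The sign of $\theta$ is the reverse of the customary one.) A *general mask* assigns to each $\theta\in[0,\pi]$ a non-empty closed subset $S(\theta)$ of the unit ball of $\mathbb C^{q(s+1)}$. A filter meets it *to within* $\epsilon$ if

$$\operatorname{dist}\big(\mathsf DG(\theta),S(\theta)\big)\le\epsilon\qquad\text{for all }\theta\in[0,\pi],\tag{2}$$

and *meets* it if (2) holds with $\epsilon=0$. The sets need not be convex or connected, and need not vary continuously with $\theta$. By Bernstein's inequality, the restriction to the unit ball only normalizes the peak gain.

Our main result (Theorem 2) assumes that distances to the sets $S(\theta)$ can be evaluated. Whenever a filter of order $n$ meets the mask, it finds with high probability a filter of the same order that satisfies (2) and has nearly optimal cost. The expected number of operations is

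$$n\,\exp\Big(O\big(\Lambda^2\min\{\log n,\ \epsilon^{-1}(\log n)^{5/6}\}\big)\Big),\qquad \Lambda=\log\frac{\log n}{\epsilon}.\tag{3}$$

This is almost linear in $n$ at each fixed tolerance, and quasi-polynomial in $n/\epsilon$ in general.

Theorem 3 shows that (1) is NP-hard for odd-length symmetric filters and piecewise constant masks. For multiband masks, linear phase thus turns a convex problem into a hard one. Under the Exponential Time Hypothesis, the same theorem shows that the power $\Lambda^2$ is optimal for deterministic algorithms. Theorem 4 shows that, when the pass-band lower bounds stay away from zero, a fixed fraction of additional taps restores a polynomial dependence on $1/\epsilon$.

The algorithm describes the analytic continuation of the response by short polynomials on a hierarchy of boxes. Such hierarchies underlie the fast multipole method [9], and dynamic programming over a dissection follows Arora [10]; see [11] for the hyperbolic setting. To reach almost linear time we use the fact that a bounded analytic function varies slowly along most vertical lines, a principle familiar from Garnett's approximation theorem [12, Ch. VIII]. The hardness proof is related to the use of subset sums in real phase retrieval [14] and of moment constraints in Reed–Solomon decoding [15].

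We use the following notation. Vectors carry the maximum-modulus norm $|\cdot|$, logarithms are natural, and $\mathrm j=\sqrt{-1}$. The length and midpoint of an interval $J$ are $|J|$ and $\mu_J$. We assume $n\ge3$ and $0<\epsilon\le1/2$. The integers $q$ and $s$ are fixed. The letter $C$ and the $O(\cdot)$ notation involve constants that depend only on them. For an entire function $f$ we put $f^\sharp(w)=e^{\mathrm jnw}\overline{f(\bar w)}$.

## II. Local Description of a Frequency Response

This section shows that a response can be described, box by box and along well-chosen vertical lines, with few bits. The key estimate is Lemma 3. We start from two classical facts.

**Proposition 1** (Bernstein, Markov; see [17]): A trigonometric polynomial $f$ of degree $n$ with $|f|\le1$ on $\mathbb R$ satisfies $|f'|\le n$ on $\mathbb R$ and $|f(w)|\le e^{n|\operatorname{Im}w|}$ on $\mathbb C$. An algebraic polynomial $Q$ of degree $r$ with $|Q|\le1$ on an interval $X$ satisfies $|Q'|\le2r^2/|X|$ on $X$.

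**Proposition 2** (Fefferman–Stein; see [12, Ch. VI, Sec. 3]): If $f$ is analytic with $|f|\le1$ in the upper half plane, then for every real interval $I$,

$$\int_I\int_0^{|I|}y\,|f'(\theta+\mathrm jy)|^2\,dy\,d\theta\le C|I|.$$

Call a filter *bounded* if $|G|\le1$ on $\mathbb R$, and associate with it the function $F=(G,G^\sharp)$. Since $F$ is a real polynomial in $e^{\mathrm jw}$, we have $|F|\le1$ and $|F'|\le n$ in the closed upper half plane. Moreover, $F$ is real on the lines $\operatorname{Re}w=0$ and $\operatorname{Re}w=\pi$.

Let $\xi>0$ be smaller than a suitable constant, and set

$$N=64n,\qquad h=\pi/N,\qquad H=\lceil3\log N\rceil,\qquad\delta=\xi H^{-3},\qquad\eta=\xi H^{-1/6}.$$

Let $W$ be either $H$ or $\lceil H^{5/6}\rceil$. In both cases $8\le W\le H$. The multiples of $h$ are called *grid points*.

A *dissection* is a binary tree of intervals with root $[0,\pi]$. Each node $I$ with $|I|>h$ is split at a grid point $c$ in its closed middle third. We call $c$ an *interior cut* of *height* $\ell_c=|I|$. The points $0$ and $\pi$ are *boundary cuts* of height $\pi$. The leaves are the $N$ intervals of length $h$, and there are at most $H$ levels.

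Put $y_J=0$ if $J$ is a leaf, and $y_J=|J|$ otherwise. The *box* of a child $J$ of $I$ is

$$B_J=\{\theta+\mathrm jy:\ \theta\in J,\ y_J\le y\le|I|\}.$$

The box of the root is the part of the strip over $[0,\pi]$ with $y\ge\pi$. These boxes tile the half strip $y\ge0$.

Call a polynomial in $\zeta$ *short* if its degree is at most $C\log(1/\delta)$ and its coefficients have norm at most 2, with real and imaginary parts that are multiples of $\delta/C$. A *label* $\Phi_J$ for a node $J$ is one of the following $\mathbb C^{2q}$-valued entire functions:

- for the root, a short real polynomial in $\zeta=e^{\mathrm jw}$;
- for any other non-leaf, a short polynomial in $\zeta=(w-\mu_J-2\mathrm j|J|)/(2|J|)$;
- for a leaf, a pair $(p_J,p_J^\sharp)$, where $p_J$ is a short polynomial in $\zeta=(w-\mu_J)/(8h)$.

Each node has $\exp(O(\log^2(1/\delta)))$ labels. For a leaf, $|p_J|\le4$ on the disc $|w-\mu_J|\le4h$.

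**Lemma 1:** For every bounded filter and every node $J$, some label is within $\delta/100$ of $F$ on $B_J$. For a leaf we can also have $|p_J-G|\le\delta/100$ on $|w-\mu_J|\le4h$.

*Proof.* The function to be approximated ($G$ for a leaf, and $F$ otherwise) is analytic in $|\zeta|<1$ and is bounded there by $e^{8nh}<3/2$. A parent is at most three times as long as its child, so the relevant region lies in $|\zeta|\le0.6$. Truncate the Taylor series and round its coefficients. For a leaf, the bound for $p_J^\sharp$ follows because $|e^{\mathrm jnw}|\le1$ on $B_J$. **Q.E.D.**

Up to $H$ boxes meet each side of a cut. Matching all their labels across the cut would be too expensive for an almost linear algorithm. We will match only the primitive

$$\lambda_c(y)=\int_y^{\ell_c}F(c+\mathrm jt)\,\frac{dt}{t+h},\qquad0\le y\le\ell_c,\tag{4}$$

and we will place the cuts where this primitive is simple.

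**Lemma 2:** There is a constant $C_0$ such that, for every bounded filter and every grid interval $I$ with $|I|\ge2h$, at least $|I|/(12h)$ grid points $c$ in the middle third of $I$ satisfy

$$\int_0^{|I|}(y+h)\,|F'(c+\mathrm jy)|^2\,dy\le C_0.\tag{5}$$

*Proof.* The range $y\le2h$ contributes at most $6h^2n^2\le1$. For $y\ge2h$ and each component $f$ of $F$, the value $|f'(c+\mathrm jy)|^2$ is at most the mean of $|f'|^2$ over the disc of radius $h$ about $c+\mathrm jy$. All points of that disc have height at least $(y+h)/3$.

Sum over the grid points of $I$, and apply Proposition 2 to the concentric interval of length $3|I|$. This shows that the integrals in (5) add up to at most $C|I|/h$. The middle third contains at least $|I|/(6h)$ grid points, so at least half of them satisfy (5) if $C_0$ is large enough. **Q.E.D.**

We call a cut that satisfies (5) *good* for $G$.

Let $u(y)=\log(1+y/h)$, so that $0\le u\le H$ along every cut. A *profile* consists of a function $P:[0,H]\to\mathbb C^{2q}$ and an integer $u_0\in[0,H]$. Its *tolerance* is $\tau(u)=\delta$ for $u\ge u_0$, and $\tau(u)=\eta$ for $u<u_0$. It *fits* a cut $c$ if

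$$u_0=\max\{0,\lfloor u(\ell_c)\rfloor-W\}.$$

For a fitting profile, the coarser tolerance $\eta$ applies only where

$$y+h\le2e^{-W}\ell_c.\tag{6}$$

**Lemma 3:** There is an explicit list $\mathcal P$ of profiles, with

$$\log|\mathcal P|\le\begin{cases}CH\log^2(1/\delta)&\text{if }W=H,\\ C\xi^{-1/2}H^{5/6}\log^2(1/\delta)&\text{if }W=\lceil H^{5/6}\rceil,\end{cases}$$

that has the following property. For every bounded filter and every good cut $c$, some profile in $\mathcal P$ fits $c$ and satisfies $|\lambda_c(y)-P(u(y))|\le\tau(u(y))/4$ on $[0,\ell_c]$.

*Proof.* Regard $\lambda=\lambda_c$ as a function of $u$, with $y=h(e^u-1)$. Then

$$\lambda'=-F(c+\mathrm jy),\qquad\lambda''=-\mathrm j(y+h)F'(c+\mathrm jy).$$

On $[0,u(\ell_c)]$ we therefore have $|\lambda|\le H$ and $|\lambda'|\le1$, and (5) says that $\int|\lambda''|^2du\le C_0$.

For complex $u$ with $|\operatorname{Im}u|<\pi/2$ we have $\operatorname{Re}y>-h$, so $\lambda'$ is analytic and bounded by 2 in that strip. On a unit interval, a rounded Taylor polynomial described by $O(\log^2(1/\delta))$ bits is thus within $\delta/4$ of $\lambda$. At most $W+1$ unit intervals cover $[u_0,u(\ell_c)]$. If $W=H$ then $u_0=0$, and we are done.

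On $[0,u_0)$ we use adaptive subdivision, as in [13]. For an integer $R$, divide this range into at most $2R$ pieces, each of length at most $H/R$ and with $\int|\lambda''|^2du\le C_0/R$. By the Cauchy–Schwarz inequality, the tangent at the left end of a piece approximates $\lambda$ on that piece to within

$$(H/R)^{3/2}(C_0/R)^{1/2}=C_0^{1/2}H^{3/2}R^{-2}.$$

This is at most $\eta/8$ for $R=\lceil CH^{3/4}\eta^{-1/2}\rceil=O(\xi^{-1/2}H^{5/6})$. Rounding the breakpoints, slopes and intercepts to multiples of $\eta/(CH)$ adds at most $\eta/8$, since $|\lambda'|\le1$. Each piece then takes $O(\log(1/\delta))$ bits. Let $\mathcal P$ consist of all descriptions of this form. **Q.E.D.**

## III. Assembly of a Filter from Local Descriptions

We now give local consistency conditions which guarantee that a collection of labels is close to a filter of order $n$. This is stated in Theorem 1, after three lemmas.

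A *certificate* consists of:

- a dissection, with a label $\Phi_J$ for each node;
- a fitting profile $P_c\in\mathcal P$, with tolerance $\tau_c$, for each interior cut;
- a *running value* $\beta_{J,c}\in\mathbb C^{2q}$ for each non-root node $J$ and each endpoint $c$ of $J$.

The running values have norm at most $2H$, and their real and imaginary parts are multiples of $\delta/100$. We put $\beta_{I,c}=0$ if $I$ is the root or if $c$ is the cut that splits $I$. For a child $J$ of $I$ and an endpoint $c$ of $J$, define

$$\lambda_{J,c}(y)=\beta_{I,c}+\int_y^{|I|}\Phi_J(c+\mathrm jt)\,\frac{dt}{t+h},\qquad y_J\le y\le|I|.$$

A certificate must satisfy the following conditions for all such $I$, $J$, $c$ and $y$.

- **(C1)** $|\Phi_J-\Phi_I|\le\delta$ on the top edge of $B_J$.
- **(C2)** $|\beta_{J,c}-\lambda_{J,c}(y_J)|\le\delta$.
- **(C3)** $|\lambda_{J,c}(y)-P_c(u(y))|\le\tau_c(u(y))$ if $c$ is interior, and $|\operatorname{Im}\lambda_{J,c}(y)|\le\delta$ if $c\in\{0,\pi\}$.

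**Lemma 4:** Let $G$ be bounded, and take a dissection whose interior cuts are all good for $G$. Then the labels of Lemma 1 extend to a certificate that satisfies (C1)–(C3) with the right-hand sides halved.

*Proof.* Take the profiles from Lemma 3, and obtain $\beta_{J,c}$ by rounding $\lambda_c(y_J)$. Along a vertical edge of a non-root box, $\int dt/(t+h)\le\log4$. Hence $|\lambda_{J,c}-\lambda_c|\le\delta/40$. The three conditions follow, since $\lambda_0$ and $\lambda_\pi$ are real. **Q.E.D.**

The next lemma limits the combined influence of the cuts on a single frequency.

**Lemma 5:** Let $\mu$ be the midpoint of a leaf of any dissection, and let $t_c=|c-\mu|$. Then

$$\sum_c\min\{1,\ell_c/t_c\}\le CH^2,\qquad\sum_c\min\{1,e^{-W}\ell_c/t_c\}\le CH^{1/6}.$$

*Proof.* The boundary cuts contribute at most 2 to each sum. If $c$ splits $I$, then $|\theta-\mu|+h\le t_c+2\ell_c$ on $I$, and so

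$$\min\{1,\ell_c/t_c\}\le C\int_I\frac{d\theta}{|\theta-\mu|+h}.$$

The nodes on one level do not overlap, so each level contributes at most $CH$. This proves the first bound.

Call an interior cut *near* if $t_c\le e^{-W/2}\ell_c$. For any other interior cut, its term in the second sum is at most $e^{-W/2}$ times its term in the first. These cuts contribute at most $CH^2e^{-W/2}\le C$.

A near cut splits a node that contains $\mu$, because $e^{-W/2}<1/3$. The nodes split by near cuts are therefore nested. Suppose that near cuts $c$ and $c'$ split $I$ and $I'\subsetneq I$. Since $c$ is not interior to $I'$,

$$\ell_{c'}/3\le|c-c'|\le2e^{-W/2}\ell_c.$$

As $W\ge8$, this gives $\ell_{c'}\le e^{-W/4}\ell_c$. Hence there are at most $1+4H/W\le CH^{1/6}$ near cuts. **Q.E.D.**

Given a certificate, let $\Phi$ equal $\Phi_J$ on each box $B_J$. Extend it to the upper half plane by $\Phi(-\bar w)=\overline{\Phi(w)}$ and by $2\pi$-periodicity. Let $v$ be its restriction to $\mathbb R$, with Fourier coefficients $\hat v(k)$. The negative-frequency part

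$$E(x)=\sum_{k\ge1}\hat v(-k)e^{-\mathrm jkx}$$

is analytic for $\operatorname{Im}x<0$.

**Lemma 6:** For every leaf midpoint $\mu$, the function $E$ continues analytically to the disc $|x-\mu|\le h/4$, and $|E|\le C\xi$ there.

*Proof.* Let $\kappa(w)=e^{\mathrm jw}/(1-e^{\mathrm jw})$. For $\operatorname{Im}x<0$,

$$E(x)=\frac1{2\pi}\int_{-\pi}^{\pi}v(\theta)\kappa(\theta-x)\,d\theta.$$

Apply Cauchy's theorem to $\Phi(w)\kappa(w-x)$ on every box and on its mirror image, and add the results. The kernel decays as $\operatorname{Im}w\to\infty$. There are no jumps above height $\pi$, because the root label is a real polynomial in $e^{\mathrm jw}$. Thus $2\pi E(x)$ is a signed sum of integrals of the jump of $\Phi$ against $\kappa(w-x)$. The integrals run over the top edges of the non-root boxes, the segments $\{c+\mathrm jy:0\le y\le\ell_c\}$, and their mirror images.

All these edges lie at distance at least $h/2$ from $\mu+2\pi\mathbb Z$. This gives the continuation. Now let $|x-\mu|\le h/4$. Modulo $2\pi$, a mirrored point is no closer to $\mu$ than its original, so the bounds below also cover the mirrored edges. We use the fact that $\kappa(w)-\mathrm j/w$ and its derivative are bounded for $|\operatorname{Re}w|,|\operatorname{Im}w|\le4$.

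*Horizontal edges.* By (C1) the jumps are at most $\delta$. The edges of one level contribute at most $C\delta\int_0^\pi d\theta/(|\theta-\mu|+h)\le C\delta H$. The total is at most $C\delta H^2$.

*Vertical edges.* Let $\phi(y)$ be the jump of $\Phi$ across a cut $c$ at height $y$, and put

$$\Delta(y)=\int_y^{\ell_c}\phi(t)\,\frac{dt}{t+h}.$$

By (C2), the corresponding primitive of $\Phi$ on either side of the cut differs from the relevant $\lambda_{J,c}$ by at most $H\delta$. At an interior cut, (C3) compares both sides with the same profile. At a boundary cut, the jump is $\pm2\mathrm j\operatorname{Im}\Phi$. Using (6), we obtain in both cases

$$|\Delta(y)|\le4H\delta+2\eta\,\mathbf 1\{y+h\le2e^{-W}\ell_c\}.\tag{7}$$

Write $d=c-x$. Since $\Delta(\ell_c)=0$, integration by parts gives

$$\int_0^{\ell_c}\phi(y)\kappa(d+\mathrm jy)\,dy=h\Delta(0)\kappa(d)+\int_0^{\ell_c}\Delta(y)\,\frac{\partial}{\partial y}\big[(y+h)\kappa(d+\mathrm jy)\big]\,dy.\tag{8}$$

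For the singular part of the kernel we have the cancellation

$$\frac{\partial}{\partial y}\,\frac{y+h}{d+\mathrm jy}=\frac{d-\mathrm jh}{(d+\mathrm jy)^2}.$$

Because $t_c\ge h/2$, the derivative in (8) is at most $Ct_c/(t_c+y)^2+C$ in modulus, and $|h\kappa(d)|\le Ch/t_c$. For $h\le Y\le\pi$,

$$\frac h{t_c}+\int_0^Y\Big(\frac{t_c}{(t_c+y)^2}+1\Big)dy\le C\min\{1,Y/t_c\}.$$

We apply this to the two terms of (7), the second of which vanishes unless $2e^{-W}\ell_c\ge h$. It follows that (8) is at most

$$CH\delta\min\{1,\ell_c/t_c\}+C\eta\min\{1,e^{-W}\ell_c/t_c\}$$

in modulus. Summing by Lemma 5, we conclude that $|E(x)|\le C(H^3\delta+H^{1/6}\eta)\le C\xi$. **Q.E.D.**

We can now assemble the filter. Write $v=(v_1,v_2)$, where $v_1=p_J$ on each leaf $J$.

**Theorem 1:** For every certificate, the filter

$$\tilde G(\theta)=\sum_{k=0}^n\hat v_1(k)e^{\mathrm jk\theta}\tag{9}$$

has real coefficients and satisfies $|\mathsf D\tilde G-\mathsf Dp_J|\le C\sqrt\xi$ throughout every leaf $J$.

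*Proof.* The coefficients are real because $v_1(-\theta)=\overline{v_1(\theta)}$. By the form of the leaf labels, $v_2(\theta)=e^{\mathrm jn\theta}\overline{v_1(\theta)}$, so $\hat v_2(-k)=\overline{\hat v_1(n+k)}$. Writing $E=(E_1,E_2)$, we get

$$v_1-\tilde G=E_1+e^{\mathrm jn\theta}\overline{E_2}$$

almost everywhere on $\mathbb R$. By Lemma 6 and analytic continuation, $p_J-\tilde G=E_1+E_2^\sharp$ on $|x-\mu_J|\le h/4$. Hence $|p_J-\tilde G|\le C\xi$ on that disc.

In particular, $|\tilde G|\le5$ at all leaf midpoints. Bernstein's inequality gives $\sup_{\mathbb R}|\tilde G|\le5/(1-nh/2)\le6$, and therefore $|p_J-\tilde G|\le C$ on $|x-\mu_J|\le4h$. Hadamard's three-circles theorem, with radii $h/4$, $h$ and $4h$, now gives $|p_J-\tilde G|\le C\sqrt\xi$ on $|x-\mu_J|\le h$. Since $nh$ is a constant, Cauchy's estimates complete the proof. **Q.E.D.**

## IV. Dynamic Programming Formulation

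Conditions (C1)–(C3) link a node only to its parent. This section uses that structure to optimize over certificates, and hence over filters.

**Problem 1:** Given $n$ and a general mask $S$, minimize

$$\operatorname{cost}(G)=\frac1\pi\int_0^\pi\psi\big(\theta,\mathsf DG(\theta)\big)\,d\theta$$

over the filters of order $n$ that meet $S$. Here $\psi(\theta,\boldsymbol x)\in[0,1]$ is measurable in $\theta$ and 1-Lipschitz in $\boldsymbol x$.

After scaling, such costs include the stop-band energy and weighted least-squares errors. We assume that the data are given by an oracle. For an interval $X$ of length at most $h$ and a point $\boldsymbol x$, it returns $\sup_{\theta\in X}\operatorname{dist}(\boldsymbol x,S(\theta))$ and the mean of $\psi(\cdot,\boldsymbol x)$ over $X$, each to within $\epsilon/10$. An *operation* is an oracle call or an arithmetic operation on numbers of $(\log(n/\epsilon))^{O(1)}$ bits.

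**Theorem 2:** For fixed $q$ and $s$, there is a randomized algorithm for Problem 1 with the following properties.

1. Any filter that it returns has order $n$ and meets the mask to within $\epsilon$.
2. If Problem 1 is feasible, then with probability at least $1-1/n$ it returns a filter whose cost is at most the optimum plus $\epsilon$.
3. Its expected number of operations is bounded by (3).

A deterministic version always succeeds on feasible problems. It satisfies (3) with the leading factor $n$ replaced by $n^3$.

*Proof.* Take $\xi=\epsilon^2/C$, with $C$ so large that the error in Theorem 1 is at most $\epsilon/10$. By Cauchy's estimates, we may also assume that the leaf labels of Lemma 1 satisfy $|\mathsf Dp_J-\mathsf DG|\le\epsilon/10$ on $J$. Then $\log(1/\delta)=O(\Lambda)$. Choose the value of $W$ that gives the smaller bound in Lemma 3.

*Leaves.* Divide each leaf into $O(1/\epsilon)$ equal parts, so that $\mathsf Dp_J$ varies by at most $\epsilon/10$ on each part, for every label. Query the oracle on each part, at the central value of $\mathsf Dp_J$. Admit the label if all the reported distances are at most $\epsilon/2$. Its *score* is the sum of the reported means, each weighted by the length of its part divided by $\pi$.

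*Recursion.* A *state* of a grid interval consists of a label and, at each endpoint, a running value and (for an interior endpoint) a profile. Each interval has at most

$$Z=\exp\Big(O\big(\Lambda^2\min\{H,\ \epsilon^{-1}H^{5/6}\}\big)\Big)$$

states. The value of a leaf state is its score, or $+\infty$ if its label is not admitted.

For a state of a longer interval, we minimize the sum of the values of two child states. The minimum runs over the cut, a profile that fits it, and all pairs of child states that inherit the three profiles and satisfy (C1)–(C3). These conditions are checked by sampling at $(H/\delta)^{O(1)}$ points. The check accepts whenever they hold with halved right-hand sides, and only when they hold as stated.

If some root state has a finite value, we trace back a certificate of least score and return (9). Otherwise we report failure. The leaves are translates of one another, so (9) can be computed with $O(\Lambda)$ fast Fourier transforms. We keep the effect of rounding on $\mathsf D\tilde G$ below $\epsilon/10$.

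*Correctness.* The returned filter violates the mask by at most $\epsilon/2$ plus four errors of $\epsilon/10$. These come from the oracle, the variation over a part, Theorem 1, and rounding. This proves the first property. In the same way, its cost is at most the score plus $4\epsilon/10$.

If Problem 1 is feasible, it has an optimal filter $G$ by compactness, and $G$ is bounded. Lemmas 2 and 4 give a certificate for $G$ that passes every check. Its leaf labels are admitted, and its score is at most $\operatorname{cost}(G)+3\epsilon/10$. There are $O(N^3)$ pairs of an interval and a cut, and each takes $Z^{O(1)}$ operations. This proves the deterministic statement.

*Sampling the cuts.* Give each interior grid point $c$ an independent uniform number $\omega_c\in[0,1]$. Allow $c$ to split an interval of length $\nu h$ only if $\omega_c\le C_1H/\nu$. By Lemma 2, a given interval has no allowed cut that is good for $G$ with probability at most $e^{-C_1H/12}$. There are at most $N^2$ intervals. For a large constant $C_1$, all of them have an allowed good cut with probability at least $1-1/n$. This proves the second property.

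If an interval of length $\nu h$ is reachable from the root, each of its endpoints other than $0$ and $\pi$ also satisfies $\omega\le C_1H/\nu$. The expected number of reachable pairs of an interval and a cut is therefore at most

$$\sum_{\nu\le N}N\nu\min\{1,C_1H/\nu\}^3+2\sum_{\nu\le N}\nu\min\{1,C_1H/\nu\}^2+C_1H=O(NH^2).$$

These pairs can be listed from the root downwards, using sorted lists of the grid points whose numbers lie below each dyadic threshold. Powers of $H$ are absorbed into $Z^{O(1)}$, and (3) follows. **Q.E.D.**

## V. Hardness of Linear-Phase Design

We now show that the dependence on $\epsilon$ in Theorem 2 is close to optimal. The result is Theorem 3, for which we need two lemmas on interpolation.

As in [1], *linear phase* refers to a single symmetric filter of odd length. Thus $n=2m$ and $G(\theta)=e^{\mathrm jm\theta}A(\theta)$, where the amplitude $A$ is a real cosine polynomial of degree at most $m$. The filter meets (1) to within $\epsilon$ if $L-\epsilon\le|A|\le U+\epsilon$. Masks in this section are piecewise constant, with rational levels and with band edges at rational multiples of $\pi$.

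We use the Exponential Time Hypothesis (ETH) in the following form, which is equivalent to the usual one [16]: no deterministic algorithm decides the satisfiability of 3-CNF formulas with $k$ clauses in time $2^{o(k)}$.

Take such a formula, with $k$ large. Represent truth values by $\pm1$, and introduce a reference sign $\sigma_*$ and two new signs $a,a'$ for each clause. For a clause with literals $z_1,z_2,z_3$, write the equation

$$z_1+z_2+z_3+a+a'-\sigma_*=0.$$

The system is invariant under a global change of sign, so we may take $\sigma_*=1$. The equation can then be solved for $a,a'$ exactly when some literal is true. Altogether there are $K=O(k)$ signs, which we call $\sigma_1,\dots,\sigma_K$.

Put $r=\lceil\sqrt{k/\log k}\,\rceil$ and $B=\lceil k/r\rceil$. Combine the equations in $r$ groups of at most $B$, with weights $1,7,\dots,7^{B-1}$. Each left-hand side is an integer in $[-6,6]$, so a combination vanishes only if all its terms do. We obtain integers $a_{it}$, with $|a_{it}|\le7^B$, such that the formula is satisfiable if and only if some signs satisfy

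$$\sum_{i=1}^K\sigma_ia_{it}=0,\qquad t=1,\dots,r.\tag{10}$$

Now set

$$D=k^4,\qquad T=4KD,\qquad m=T-r-1,\qquad\rho=T^{-r}7^{-B},\qquad\epsilon=\frac{\rho}{30T},$$

and let $\theta_\nu=(\nu+\frac12)\pi/T$ for $0\le\nu<T$. A cosine polynomial $A$ of degree less than $T$ equals $\sum_\nu A(\theta_\nu)\varphi_\nu$, where

$$\varphi_\nu(\theta)=\frac1T\Big(1+2\sum_{l=1}^{T-1}\cos l\theta_\nu\cos l\theta\Big)=\frac{(-1)^\nu\sin\theta_\nu\,\cos T\theta}{T(\cos\theta-\cos\theta_\nu)}.\tag{11}$$

For $1\le t\le r$, its coefficient of $\cos(T-t)\theta$ is therefore

$$\frac2T\sum_\nu(-1)^\nu A(\theta_\nu)\sin t\theta_\nu.\tag{12}$$

For $1\le i\le K$, let $\mathcal B_i$ be the block of $D$ consecutive indices that starts at $KD+2(i-1)D$. Let $\Omega_i\subset[\pi/4,3\pi/4]$ be the interval spanned by the corresponding frequencies. These intervals will be the pass-bands. The first lemma writes the data of (10) into nearly flat pass-band samples.

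**Lemma 7:** For large $k$, one can compute in polynomial time rational numbers $b_\nu$, with $|b_\nu-1|\le1/k$, such that

$$\Big|\sum_{\nu\in\mathcal B_i}(-1)^\nu b_\nu\sin t\theta_\nu-\rho a_{it}\Big|\le\epsilon/K\qquad\text{for all }i\le K,\ t\le r.\tag{13}$$

*Proof.* Fix $i$. Consider any $f(\theta)=\sum_{t=1}^rf_t\sin t\theta=\sin\theta\;Q(\cos\theta)$, where $\deg Q<r$. Let $M$ be the maximum of $|Q|$ on $X=\cos\Omega_i$. Consecutive points $\cos\theta_\nu$ in $X$ are between $2/T$ and $\pi/T$ apart. By Markov's inequality, $|Q|\ge M/2$ on a subinterval of length $|X|/(4r^2)$. Hence

$$\sum_{\nu\in\mathcal B_i}|f(\theta_\nu)|\ge\frac{MD}{Cr^2}.$$

Markov's inequality also bounds the total variation of $f$ on $\Omega_i$ by $(\pi+2r^2)M$, so that

$$\Big|\sum_{\nu\in\mathcal B_i}(-1)^\nu f(\theta_\nu)\Big|\le Cr^2M.$$

Lagrange interpolation at $r$ of the points gives $|Q|\le rT^{r-1}M$ on $[-1,1]$, and hence $|f_t|\le2rT^{r-1}M$. Thus $|\sum_tf_t\rho a_{it}|\le M$. It follows that the linear functional

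$$\big((-1)^\nu f(\theta_\nu)\big)_{\nu\in\mathcal B_i}\ \longmapsto\ \sum_tf_t\rho a_{it}-\sum_{\nu\in\mathcal B_i}(-1)^\nu f(\theta_\nu)$$

has norm at most $Cr^4/D\le1/k$ with respect to the $\ell^1$ norm. By the Hahn–Banach theorem it is represented by a vector $(b_\nu-1)$ with entries of modulus at most $1/k$. These real numbers $b_\nu$ make the left side of (13) zero.

To obtain rational ones, replace the sines by rational approximations within $\epsilon/(8KD)$, halve the right side of (13), and solve the resulting feasible linear programme. **Q.E.D.**

**Lemma 8:** For large $k$ and every choice of signs, the function

$$A_\sigma=\frac15\sum_{i=1}^K\sigma_i\sum_{\nu\in\mathcal B_i}b_\nu\varphi_\nu$$

satisfies $|A_\sigma|\le0.9$ everywhere, and $|A_\sigma|\ge0.07$ on each $\Omega_i$.

*Proof.* By continuity we may assume that $\theta$ is not one of the $\theta_\nu$. For indices in the blocks, (11) gives

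$$|\varphi_\nu(\theta)|\le\min\{2,\ C/(T|\theta-\theta_\nu|)\}.$$

Replacing all the $b_\nu$ by 1 therefore changes $A_\sigma$ by $O(k^{-1}\log T)=o(1)$.

The function $\alpha\mapsto\sin\alpha/(\cos\theta-\cos\alpha)$ is negative on $(0,\theta)$, positive on $(\theta,\pi)$, and decreasing on both. So, on either side of $\theta$, the numbers $\varphi_\nu(\theta)$ alternate in sign and decrease in modulus away from $\theta$. The nearest one on each side is positive.

Consequently, each block sum $\sum_{\nu\in\mathcal B_i}\varphi_\nu(\theta)$ is at most 4 in modulus. All blocks but at most one are at distance at least $\pi D/(2T)$ from $\theta$, and together they contribute $O(K/D)=o(1)$. This proves the upper bound.

If $\theta\in\Omega_i$, let the nearest sample frequency be at distance $\pi x/T$, where $x\le1/2$. The terms of $\mathcal B_i$ on the other side of $\theta$ have a non-negative sum. By (11), those on the same side have sum at least

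$$\frac{\sin\pi x}{\pi}\Big(\frac1x-\frac1{1+x}\Big)-O(1/T)\ge\frac4{3\pi}-O(1/T)>0.4.$$

This proves the lower bound. **Q.E.D.**

**Theorem 3:** Deciding whether an odd-length symmetric filter of given order meets a piecewise constant mask (1) is NP-hard. This is so even if the mask has $O(n)$ pieces, $U\le1$, and $L$ takes values in $\{0\}\cup[1/20,1]$.

Moreover, under ETH, no deterministic algorithm distinguishes masks of this kind that can be met from those that cannot be met to within $\epsilon$, in time

$$n^{O(1)}\exp\Big(o\Big(\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\Big)\Big).$$

In particular, none does so in time $(n/\epsilon)^{O(1)}$, or in time $n^{O(\Lambda^\alpha)}$ with $\alpha<2$.

*Proof.* Start with $U=1$ everywhere, and with $L=1/20$ on each $\Omega_i$ and $L=0$ elsewhere. On each narrow band $|\theta-\theta_\nu|\le\pi\epsilon/T$, replace $[L,U]$ by

$$[\,b_\nu/5-4\epsilon,\ b_\nu/5+4\epsilon\,]\quad\text{if }\nu\text{ lies in a block},\qquad[0,4\epsilon]\quad\text{otherwise}.$$

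Suppose that $\sigma$ solves (10). By (12) and (13), deleting the top $r$ coefficients of $A_\sigma$ changes it by at most $2r\epsilon/(5T)\le\epsilon$. By Lemma 8 and Bernstein's inequality, $A_\sigma$ stays within $3\epsilon$ of $A_\sigma(\theta_\nu)$ on each narrow band. The truncated polynomial has degree at most $m$, and by these bounds and Lemma 8 it meets the mask.

Conversely, suppose that $A$ has degree at most $m$ and meets the mask to within $\epsilon$. It has no zero on $\Omega_i$, so it has a constant sign $\sigma_i$ there. Hence $|A(\theta_\nu)-A_\sigma(\theta_\nu)|\le5\epsilon$ for every $\nu$. The sums (12) vanish for $A$, so (13) gives

$$\rho\,\Big|\sum_i\sigma_ia_{it}\Big|\le\epsilon+25T\epsilon<\rho,\qquad t=1,\dots,r.$$

Since the $a_{it}$ are integers, (10) holds.

The construction takes polynomial time, which proves NP-hardness. Finally, $n=k^{O(1)}$, while $\log(1/\epsilon)$ and $\Lambda$ are both of order $\sqrt{k\log k}$. Each of the stated running times is thus $2^{o(k)}$, contrary to ETH. **Q.E.D.**

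## VI. Applications

### A. Linear-Phase Multiband Filters

For a mask (1) with $U\le1$ and $n=2m$, take $q=1$, $s=0$ and

$$S(\theta)=\{e^{\mathrm jm\theta}a:\ a\in\mathbb R,\ L(\theta)\le|a|\le U(\theta)\}.$$

For piecewise constant masks, the distance oracle is implemented by sampling each piece. If $\tilde G$ meets $S$ to within $\epsilon$, then $A=\operatorname{Re}(e^{-\mathrm jm\theta}\tilde G)$ is the amplitude of an exactly symmetric filter that meets (1) to within $\epsilon$. Thus Theorem 2 solves the problem of Theorem 3 in $n^{O(\Lambda^2)}$ operations, and under ETH the power of $\Lambda$ is optimal.

If the order may grow slightly, the signs can be chosen locally, and the problem reduces to a family of convex ones.

**Theorem 4:** Let $0<\gamma,L_0\le1$. Consider a piecewise constant mask (1) of description length $M$, with $U\le1$ and with $L$ taking values in $\{0\}\cup[L_0,1]$. Suppose that an amplitude of degree $m$ meets it. Then an amplitude of degree at most $(1+\gamma)m$ that meets it to within $\epsilon$ can be found deterministically in time

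$$(mM)^{O(1)}(1/\epsilon)^{O(1/(\gamma L_0))}.$$

*Proof.* Put $b=\lceil\log(15/\epsilon)\rceil$, $a=\lfloor\gamma m/b\rfloor+1$ and $w=e\pi/a$. The kernel

$$\Big(\frac{\sin(a\theta/2)}{a\sin(\theta/2)}\Big)^{2b}$$

is non-negative and has degree at most $\gamma m$. By Bernstein's inequality, its integral over $[-\pi,\pi]$ is at least $1/(2ab)$. It is bounded by $(\pi/(a\theta))^{2b}$, so its integral over $w\le|\theta|\le\pi$ is at most $2we^{-2b}/(2b-1)$. The latter is at most a fraction $\epsilon/6$ of the whole. Normalize the kernel to have integral one.

Divide $[0,\pi]$ into equal intervals $I_t$ of length between $w$ and $2w$, using a single interval if $w>\pi$. Let $\chi_t$ be the convolution of the kernel with the indicator of $I_t\cup(-I_t)$. The $\chi_t$ are non-negative cosine polynomials that sum to one. Let $V_t$ be the union of $I_t$ and its neighbours.

By Bernstein's inequality, a feasible amplitude has the same sign on pass-bands that are less than $2L_0/m$ apart. Merge such pass-bands into clusters. Each $V_t$ meets $O(\log(1/\epsilon)/(\gamma L_0))$ clusters.

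For each $t$ and each sign pattern on these clusters, we seek an amplitude $A_t$ of degree $m$, with $|A_t|\le1$, that meets the signed mask on $V_t$. This problem is convex, and [1, Theorem 3] expresses it exactly by LMIs. Here it is enough to solve a slightly relaxed linear programme on $O(M+m/\epsilon)$ frequencies. By Bernstein's inequality, this can be done so that every feasible pattern is accepted, and every accepted pattern comes with an $A_t$ that satisfies $|A_t|\le2$ and violates the signed mask on $V_t$ by at most $\epsilon/2$.

Next, choose one accepted pattern for each $t$, so that consecutive patterns agree on shared clusters. This is a path problem in a layered graph, and the given feasible amplitude shows that a path exists. Return $A=\sum_t\chi_tA_t$.

For $\theta\in I_l$, the values $A_t(\theta)$ with $|t-l|\le1$ are within $\epsilon/2$ of one and the same admissible interval. The other values are within 3 of that interval, and their total weight is at most $\epsilon/6$. By convexity, $A(\theta)$ is within $\epsilon$ of the interval. **Q.E.D.**

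The masks in Theorem 3 satisfy these hypotheses with $L_0=1/20$. For them, under ETH, a running time polynomial in $n/\epsilon$ is impossible at the given order, but it is possible with any fixed percentage of additional taps.

### B. Group Delay and Chip Waveforms

**Example 1:** With our sign convention, the group delay is $\operatorname{Im}(G'/G)$. Joint pass-band bounds on magnitude and group delay form a general mask with $s=1$:

$$S(\theta)=\big\{(x_0,x_1):\ L\le|x_0|\le U,\ |x_1|\le1,\ d_1\le n\operatorname{Im}(x_1/x_0)\le d_2\big\}.$$

No reference phase has to be chosen. If $L\ge L_0$ for a fixed $L_0>0$ and $\epsilon\le L_0/2$, the filter returned by Theorem 2 violates the delay bounds by $O(\epsilon n)$ samples. $\square$

**Example 2:** The chip waveforms of [1] are designed through their autocorrelations, so symmetry is not imposed on them. Let $G_0,\dots,G_{q-1}$ be the polyphase components of a unit-energy pulse of length $q(n+1)$, with a fixed oversampling factor $q$. The root-Nyquist condition is $\sum_i|G_i(\theta)|^2=1$, and symmetry is $G_{q-1-i}=G_i^\sharp$. The response of the pulse at $(\theta+2\pi l)/q$ is a linear combination of the $G_i(\theta)$. Hence a spectral mask, self-orthogonality and linear phase together form one general mask, and Theorem 2 enforces all three to within $O(\epsilon)$. $\square$

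## VII. Concluding Remarks

We have shown that pointwise frequency-domain constraints on a fixed number of FIR filters can be handled globally, to any absolute tolerance, without convexity and without increasing the order. We have also shown that linear phase does not make multiband magnitude masks tractable. Under ETH, that problem already requires the quadratic power of $\log(1/\epsilon)$ that appears in the exponent of our general algorithm.

The results have limits. The constants in Theorem 2 are very large, so it is a statement about complexity and not a practical design procedure. A factor polylogarithmic in $\Lambda$ separates the exponents in our upper and lower bounds. Constraints on individual taps are not covered. It remains open whether Problem 1 can be solved to tolerance $\epsilon$ in $n^{O(1)}\exp\big((\log(1/\epsilon))^{O(1)}\big)$ operations.
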